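\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\hfill\fbox{}}
\newcommand{\pf}{\par\noindent\upshape(Proof) }
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ht}{H^{\top}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Weight Distribution of Every Coset in\\
Combined LDPC Matrix Ensembles of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wadayama computed the average coset weight distribution of LDPC
ensembles built by stacking, concatenation and shuffling. This paper
determines the distribution for an individual matrix, provided that the
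components are regular bipartite ensembles of linear size whose degrees
are comparable, fixed and sufficiently large, and that the design rate
lies in $(0,1)$. With high probability, one explicit formula gives the
number of words of weight $w$ in every coset within a factor $1+o(1)$.
It consists of a Bethe exponent, a Gaussian factor and a product over
cycles. It holds at every weight of feasible parity whose exponent is at
least $\epsilon n$, for any fixed $\epsilon>0$. For regular ensembles of
large degree, we deduce the limiting coset leader weight of a fixed
even-weight syndrome of density $\eta\in(0,1)$. This limit is strictly
larger than the bound obtained from the ensemble average.
\end{abstract}

\section{Introduction}
Let $A_w(H,s)$ be the number of solutions of $Hx=s$ of weight $w$, where
$H$ is an $m\times n$ parity check matrix. These numbers record the
distances from every point of the space to the codewords. For
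low-density parity-check (LDPC) codes, they are usually studied through
their averages over an ensemble.

Such averages go back to Gallager \cite{Gal}, who treated $s=\zero$.
Litsyn and Shevelev \cite{LS} covered further regular ensembles, and
Kasai et al.\ \cite{Kasai} covered multi-edge type ensembles.
Wadayama \cite{Wad} obtained the average coset weight distribution (ACWD)
of stacked and concatenated ensembles, and hence of general
{\em combined ensembles}. He also deduced a lower bound $\theta_\eta$ on
the relative weight of the coset leader of a syndrome of density $\eta$.

An average need not describe an instance. Second moments have been used
for codeword counts \cite{Rathi,Yang} and for configurations of
boundedly many codewords \cite{Silas}, and statistical physics offers
predictions for typical exponents \cite{MSK,MM}. The closest results on
all cosets at once are the following two. Doron et al.\ \cite{Doron}
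proved that a {\em dense} random linear code has $1+o(1)$ times the
expected number of words in every translate of a set, when this
expectation is exponentially large. Their proof adds independent random
generators, which an LDPC ensemble does not have. Macris and Vuffray
\cite{MV} proved that the Bethe free energy of a regular LDPC code of odd
column weight is asymptotically exact at sufficiently high noise,
uniformly in the channel output. In our terms, this concerns relative
weights near $1/2$, to exponential order.

In this paper, we consider combined ensembles of design rate in $(0,1)$
whose components are regular bipartite ensembles of linear size and of
large comparable degrees (Definition \ref{def:ens}). Theorem \ref{th:main}
shows that, with high probability,
\begin{equation}\label{eq:main}
 A_w(H,s)=(1+o(1))\,|N|\sqrt{\frac{2}{\pi F''(\lambda)}}\;
 e^{S}\prod_{\gamma}\bigl(1+r_\gamma(\lambda)\bigr)
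\end{equation}
simultaneously for all nonempty cosets and all weights of feasible parity
with $S\ge\epsilon n$. Here $S$, $F$, $\lambda$ and $r_\gamma$ are
obtained by belief propagation, $\gamma$ runs over the cycles of the
Tanner graph, and $|N|$ is a bounded integer. The degrees needed do not
depend on $\epsilon$, so the formula reaches the point where the exponent
vanishes. For regular ensembles of large degree, this locates the coset
leader and shows that $\theta_\eta$ is not sharp for any $0<\eta<1$
(Theorem \ref{th:regular}). We do not compute the degree threshold, and
we claim nothing for small degrees such as $(3,6)$.

The proof splits the MacWilliams sum for $A_w(H,s)$. Dual words close to
a constant vector are summed by a polymer expansion which converges
because the graph expands, an idea used in \cite{MV} for the loop series.
The other terms cannot be bounded in absolute value. We show that they
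cancel for every syndrome, by adding the checks in shrinking blocks and
counting the large Fourier coefficients at each step.

Section \ref{sec:pre} contains definitions and quoted results.
Section \ref{sec:typ} establishes properties of a typical instance.
Section \ref{sec:cwd} proves (\ref{eq:main}), and Section \ref{sec:leader}
applies it to coset leaders.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural, $\Ent$ is the Shannon entropy, and $h$ is the
binary entropy function. A binary vector is identified with its support.
We write whp for ``with probability tending to one as $n\to\infty$''.
A whp bound with error $o(n)$ means that, for each $\epsilon'>0$, it holds
whp with error $\epsilon'n$, uniformly in all quantified objects.

\subsection{Combined ensembles}
The $(j,k)$-regular bipartite ensemble gives $j$ sockets to each variable
and $k$ sockets to each check, and matches the two sides uniformly. The
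entry $H_{av}$ is the number of edges between $a$ and $v$ modulo 2.
A combined ensemble \cite{Wad} is formed from independent components by
stacking, concatenation, and uniform row or column shuffles.

Once the shuffles are fixed, the components occupy rectangles
$R_i\times V_i$ which partition $[m]\times[n]$. A {\em row class} is a
maximal set of rows lying in exactly the same sets $R_i$. Column classes
are defined in the same way.

\begin{definition}[$(\sigma,K)$-ensemble]\label{def:ens}
A sequence of combined ensembles is a $(\sigma,K)$-ensemble if
\begin{enumerate}
\item $\sigma n\le m\le(1-\sigma)n$;
\item there are at most $1/\sigma$ components, each regular bipartite
with both degrees at least $\sigma K$, and every node has total degree at
most $K$;
\item whp every row class and column class has at least $\sigma n$
members. \qed
\end{enumerate}
\end{definition}

\begin{example}
Take any combination of regular bipartite ensembles whose sizes are fixed
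multiples of $n$, with $m<n$; for instance, one of type I or type II in
\cite{Wad}. Its classes have linear size whp, by concentration of the
hypergeometric distribution. Multiplying all degrees by a large integer
gives a $(\sigma,K)$-ensemble with $\sigma$ fixed and $K$ as large as
desired. \qed
\end{example}

From now on we fix shuffles satisfying the third condition. Positive
constants $c,C$ depend only on $\sigma$ and may change between
occurrences. We assume that $K$ is large in terms of $\sigma$, put
$L\defeq\sqrt K$, and let $n\to\infty$.

Let $E$ be the number of edges and $E_i$ the number in component $i$. The
ensemble is the uniform matching of all sockets, conditioned on an event
of probability
\begin{equation}\label{eq:cost}
 \textstyle\prod_iE_i!\,/\,E!\ \ge\ \sigma^{E}.
\end{equation}
Put $N\defeq\{y\in F_2^m:\Ht y\in\{\zero,\one\}\}$. We call $(s,w)$
{\em feasible} if $Hx=s$ for some $x$ with $|x|\equiv w\pmod 2$.
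Otherwise $A_w(H,s)=0$.

\subsection{The Bethe exponent}
Fix $\lambda_0\ge2$ with $h\bigl((1-\tanh(\lambda_0-1))/2\bigr)\le\sigma/4$.
Let $\mathcal D$ be the rectangle $|\Re z|\le\lambda_0+1$,
$|\Im z|\le\pi/6$. Fix $\rho<1$ such that $|\tanh z|\le\rho$ within
distance $1/10$ of $\mathcal D$.

Let $z\in\mathcal D$ and $J\in\mathbb C^m$ with $|J_a|\le K^{20}$. For an
edge $e$ joining the check $a$ to the variable $v=v(e)$, the belief
propagation equations are
\begin{equation}\label{eq:bp}
 z_v=z+\sum_{e'\ni v}u_{e'},\quad t_e=\tanh(z_v-u_e),\quad
 u_e=\artanh\Bigl(J_a\prod_{e'\in a\setminus e}t_{e'}\Bigr).
\end{equation}
On the box $|u_e|\le K^{-6}|z|$ we have $|t_e|\le\min\{\rho,C|z|\}$.
Hence the update maps the box into itself, with Lipschitz constant at most
$CK^{22}\rho^{\sigma K-2}<1/2$ in the maximum norm. We always use its
unique fixed point in the box, which is analytic in $(z,J)$.

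Put $b^*_v\defeq\tanh z_v$ and $\Pi_a\defeq\prod_{e\in a}t_e$. Writing
$b_e$ for $b_{v(e)}$, define
\begin{align*}
 \phi_a(b)&\defeq\frac12\prod_{e\in a}(\cosh u_e-b_e\sinh u_e)
   +\frac{J_a}2\prod_{e\in a}(b_e\cosh u_e-\sinh u_e),\\
 F_J(z)&\defeq\sum_v\ln(2\cosh z_v)+\sum_a\ln\phi_a(b^*).
\end{align*}
This is the Bethe free energy, and $F_0(z)=n\ln(2\cosh z)-m\ln2$.
At $b=b^*$, (\ref{eq:bp}) gives $\partial\phi_a/\partial b_e=0$ and
$\partial\ln\phi_a/\partial u_e=-b^*_e$. Thus $F_J$ is stationary in $u$,
and $\partial F_J/\partial J_a=\Pi_a/(1+J_a\Pi_a)$. In particular,
\begin{equation}\label{eq:lip}
 \text{setting one $J_a$ to zero changes $F_J$ by at most $K^{-3}$.}
\end{equation}
For a cycle $\gamma$ of the Tanner graph (double edges included), let
$|\gamma|$ be its number of checks, and put
\[
 r_\gamma(z)\defeq\prod_{v\in\gamma}\cosh^2z_v\,
 \prod_{a\in\gamma}\frac{J_a}{(1+J_a\Pi_a)^2}
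 \prod_{e\in a\cap\gamma}(1-t_e^2)\prod_{e\in a\setminus\gamma}t_e .
\]
For large $K$ we have $|r_\gamma|\le K^{-22|\gamma|}$.

\begin{definition}[Bethe exponent]
Given $s$ and $T\subset[m]$, let $F_T$ be $F_J$ with $J_a=(-1)^{s_a}$ on
$T$ and $J_a=0$ on $T^c$. With $M\defeq n-2w$, put
\[
 S_T\defeq\min_{|\lambda|\le\lambda_0}\bigl(F_T(\lambda)-\lambda M\bigr).
\]
The subscript is dropped when $T=[m]$. In (\ref{eq:main}), $\lambda$ is
the minimizer for $S$, and $r_\gamma$ is taken with $J_a=(-1)^{s_a}$. \qed
\end{definition}
Note that $S_T$ does not depend on the edges of the checks in $T^c$.
Taking $\lambda=\pm(\lambda_0-1)$ and using (\ref{eq:lip}), we see that
\begin{equation}\label{eq:window}
 S\ge0\quad\Longrightarrow\quad|M|\le n\tanh(\lambda_0-1).
\end{equation}

\subsection{Known results}
We write $J^y=\prod_{a\in y}J_a$. The first lemma is the loop series in
the case where all generalized loops are unions of disjoint cycles.

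\begin{lemma}[Loop formula \cite{CC}]\label{lem:loop}
Suppose that each component of the subgraph formed by the checks with
$J_a\ne0$ has at most one cycle. Then the partition function
\[
 \sum_xe^{z(n-2|x|)}\prod_a\frac{1+J_a(-1)^{(Hx)_a}}2
 =e^{F_0(z)}\sum_yJ^y(\tanh z)^{|\Ht y|}
\]
equals $e^{F_J(z)}\prod_\gamma(1+r_\gamma(z))$. \qed
\end{lemma}
The identity extends from real to complex parameters by analyticity.

\begin{lemma}[Koteck\'y and Preiss \cite{KP}]\label{lem:kp}
Consider finitely many polymers with complex weights $g(y)$ and a
reflexive symmetric incompatibility relation $\nsim$. Suppose that
nonnegative functions $p,q$ satisfy
$\sum_{y'\nsim y}|g(y')|e^{p(y')+q(y')}\le p(y)$ for all $y$. Then the
partition function of any subfamily is nonzero, and its logarithm is the
sum of the cluster terms $\varphi(\Gamma)$ over the clusters in that
subfamily. Moreover,
$\sum_{\Gamma\nsim y}|\varphi(\Gamma)|\exp\sum_{y'\in\Gamma}q(y')\le p(y)$.
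\qed
\end{lemma}

A law $\mu$ on $F_2^E$ is {\em $\alpha$-pure} if its marginals satisfy
\[
 E^{-2}\sum_{e,e'}\|\mu_{ee'}-\mu_e\otimes\mu_{e'}\|_{\rm TV}\le\alpha .
\]
\begin{lemma}[Pinning \cite{Mon,RT}]\label{lem:pin}
Let $r=\lceil4/\alpha^2\rceil$. Every law on $F_2^E$ becomes
$\alpha$-pure after conditioning on some event of probability at least
$2^{-r}$.
\pf
For independent uniform coordinates $e_0,\dots,e_r$, the chain rule gives
$\sum_{i=1}^rI(\xi_{e_0};\xi_{e_i}\mid\xi_{e_1},\dots,\xi_{e_{i-1}})\le\ln2$.
By Pinsker's inequality, conditioning on some set of fewer than $r$
coordinates makes the left side of the purity condition at most
$\alpha/2$ on average. The $\alpha$-pure conditional laws then carry at
least half of the mass, and there are at most $2^{r-1}$ of them. \qed
\end{lemma}

\section{Typical Properties of Combined Ensembles}\label{sec:typ}
In this section, we obtain an upper bound on the number of solutions
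which is uniform in the syndrome and in the set of checks imposed.

\subsection{Expansion and short cycles}
\begin{lemma}[Graph properties]\label{lem:graph}
There is $\delta=\delta(\sigma)>0$ such that the following hold whp.
\begin{description}
\item[(P1)] $|Hx|\ge2|x|$ if $|x|\le\delta n$, and $|\Ht y|\ge L|y|$ if
$|y|\le\delta n/L$.
\item[(P2)] If $f\in\{\zero,\one\}$ and $|\Ht y+f|\le\delta n$, then some
$y_0$ satisfies $\Ht y_0=f$ and $|y+y_0|\le|\Ht y+f|/L$. Every member of
$N$ is constant on each $R_i$, so $|N|\le2^{1/\sigma}$.
\item[(P3)] If $B\subset[n]$ and $|B|\le(1-1/\ln K)n$, then at most
$|B|/\ln K$ checks have fewer than $L$ edges to variables outside $B$.
\item[(P4)] Let $t_n=\lfloor\ln n/(10\ln K)\rfloor$. At most $n^{1/3}$
cycles have $|\gamma|\le t_n$, and no connected subgraph with at most
$t_n$ checks contains two cycles.
\end{description}
\pf See Appendix. \qed
\end{lemma}
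We assume these properties below. There are at most $nK^{2t}$ cycles with
$t$ checks, so
\begin{equation}\label{eq:cycles}
 \sum_{|\gamma|>t_n}|r_\gamma|\le2/n,\qquad
 \sum_\gamma|r_\gamma|=O(n^{1/3}).
\end{equation}

\subsection{An entropy inequality}
The next lemma is related to the edge-vertex inequalities obtained by
counting colorings of random graphs (see \cite{BGH}). Pinning was applied
to random factor graphs in \cite{CP}, and the use of many independent
replicas is borrowed from spin glass theory \cite{Subag}. What matters
here is that $\mu$ may depend on the permutation.

\begin{lemma}[Entropy of a pure law]\label{lem:ent}
For all $\epsilon',C_0>0$ there is $\alpha>0$ such that the following
holds for large $E$. Let $\mathcal P$ be a family of at most $e^{C_0E}$
laws on $F_2^E$, and let $\pi$ be a uniform permutation of $[E]$. With
probability at least $1-e^{-C_0E}$, every $\alpha$-pure $\mu$ and all
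$p,q\in\mathcal P$ satisfy
\[
 \Ent(\mu)+\sum_e\Ent(\mu_e)\le
 \Ex_{\xi\sim\mu}\bigl[-\ln p(\xi)-\ln q(\xi\circ\pi)\bigr]+\epsilon'E .
\]
\pf
Suppose not. Let $\pi$ be uniform on the violating permutations, and let
$(\mu,p,q)$ be a witness chosen as a function of $\pi$. Fix an integer
$r>(3C_0+2)/\epsilon'$. Let $U$ be an $r\times E$ matrix whose rows, given
$\pi$, are independent samples from $\mu$. Put $U'=U\circ\pi$. Then
\[
 \ln E!-C_0E+r\,\Ex\Ent(\mu)\le\Ent(\pi,U)
 \le\Ent(U)+\Ent(U')+\Ent(\pi\mid U,U').
\]
Revealing $p$ and using Gibbs' inequality gives
$\Ent(U)\le C_0E+r\Ex[-\ln p(\xi)]$. The same bound holds for $U'$ and $q$.

Let $\nu$ be the empirical law of the columns of $U$. Exactly
$\prod_{u\in F_2^r}(E\nu(u))!$ permutations carry $U$ to $U'$, so
\[
 \Ent(\pi\mid U,U')\le\ln E!-E\,\Ex\Ent(\nu)+2^r\ln(E+1).
\]
Given $\pi$, the mean of $\nu$ is $E^{-1}\sum_e\mu_e^{\otimes r}$, and
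each $\nu(u)$ has variance at most $r\alpha$. For small $\alpha$,
continuity and concavity of entropy give
$\Ex[\Ent(\nu)\mid\pi]\ge(r/E)\sum_e\Ent(\mu_e)-1$.
Since the witness violates the claim, these bounds yield
$r\epsilon'E\le(3C_0+1)E+2^r\ln(E+1)$. This is false for large $E$. \qed
\end{lemma}
Since $C_0$ is arbitrary, the conclusion survives the conditioning in
(\ref{eq:cost}) and any union bound over $e^{O(n)}$ cases. To build
$\mathcal P$ we use {\em nets}. By compactness, there is a finite set of
strictly positive laws on $F_2^d$, $d\le K$, which approximates every law
within any prescribed Kullback--Leibler divergence.

\subsection{A weighted upper bound}
Let $X_T\defeq\{x:|x|=w,\ (Hx)_a=s_a\text{ for all }a\in T\}$.

\begin{lemma}[Weighted count of solutions]\label{lem:up}
Whp, for all $s,w,T$, all $x'\in F_2^n$ and all $\omega\in[0,1]^n$,
\[
 2^{-|T^c|}\sum_{x\in X_T}\exp\Bigl(-\sum_{v:x_v\ne x'_v}\omega_v\Bigr)
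 \le e^{o(n)}\Bigl(e^{S_T-c\sum_v\omega_v}+2^{-|T^c|/2}\Bigr).
\]
\pf
Let $\Sigma>0$ be the sum over $X_T$. Normalize its terms to a law on $x$,
viewed as a law of the vector $\xi_e=x_{v(e)}$ on the check sockets. Let
$\mu$ be the pure conditional law given by Lemma \ref{lem:pin}. Then
\begin{equation}\label{eq:gibbs}
 \ln\Sigma=\Ent(\mu)-\sum_v\omega_v\,\mu(x_v\ne x'_v)+O(1).
\end{equation}
Fix $\zeta>0$ with $2\zeta\le1-\rho$, $4\zeta\le\delta$ and
$h(2\zeta)\le\delta/3$. Put $b_v=\Ex_\mu(-1)^{x_v}$ and
$B=\{v:|b_v|>1-\zeta\}$.

{\em Case 1: $|B|>(1-1/\ln K)n$.}
By Markov's inequality, half of the mass of $\mu$ lies in a ball of radius
$2\zeta n$. Thus $\Sigma$ is at most a constant times the number of points
of $X_T$ in this ball. We show that this number is at most $2^{|T^c|/2}$.
If $|T^c|>\delta n$, the volume of the ball suffices. Otherwise, consider
the words of weight at most $\delta n$ whose syndrome vanishes on $T$. By
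(P1) they have weight at most $|T^c|/2$. They therefore form a linear
space, whose dimension is at most its largest weight. This space contains
all differences of the points being counted.

{\em Case 2: $|B|\le(1-1/\ln K)n$.}
Let $\mu_a$ be the joint law of the sockets of $a$, and $\mu_v$ the law of
$x_v$. Apply Lemma \ref{lem:ent} with $p$ a product over checks of net
approximations to $\mu_a$. For $q$, draw independent bits from net
approximations to $\mu_v$ and repeat each bit on the sockets of $v$. We
obtain
\[
 \Ent(\mu)\le\sum_v\Ent(\mu_v)-\sum_aI_a+o(n),\qquad
 I_a\defeq\mathrm{KL}\Bigl(\mu_a\,\Big\|\bigotimes_{e\in a}\mu_e\Bigr).
\]
Take the fixed point (\ref{eq:bp}) at the minimizer $\lambda$ of $S_T$,
and put $\Delta=b-b^*$. Pinsker's inequality gives
\[
 \Ent(\mu_v)\le\ln(2\cosh z_v)-z_vb_v-\Delta_v^2/2 .
\]
For $a\in T$, the law $\mu_a$ is supported on patterns of parity $s_a$.
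The variational formula for divergence therefore gives
\[
 -I_a\le\ln\phi_a(b)+\sum_{e\in a}u_eb_e .
\]
Suppose that $a$ has at least $L$ edges outside $B$. On the segment from
$b^*$ to $b$, the second product in $\phi_a$ and its partial derivatives
of order at most two are $O((1-\zeta/2)^{L})$. The first product is
$1+O(K^{-5})$, with derivatives $O(K^{-6})$. As the gradient vanishes at
$b^*$,
\[
 \ln\phi_a(b)\le\ln\phi_a(b^*)+CK^{-5}\sum_{e\in a}\Delta_{v(e)}^2 .
\]
For each other $a\in T$ we use
$-I_a\le0\le\ln\phi_a(b^*)+\sum_{e\in a}u_eb_e+1$. Since
$|\Delta_v|\ge\zeta$ on $B$, (P3) bounds the number of these checks by
$\|\Delta\|^2/(\zeta^2\ln K)$. For $a\notin T$ we have $u_e=0$ and
$-I_a\le0=\ln\phi_a(b^*)+\ln2$.

Now sum these bounds and use $\sum_vz_vb_v=\lambda M+\sum_eu_eb_e$. For
large $K$,
\[
 \Ent(\mu)\le S_T+|T^c|\ln2-\|\Delta\|^2/4+o(n).
\]
Finally, $\Delta_v^2/4+\omega_v\mu(x_v\ne x'_v)\ge\zeta^2\omega_v/4$, by
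the first term if $v\in B$ and by the second if $v\notin B$. Substitution
in (\ref{eq:gibbs}) proves the claim. \qed
\end{lemma}

\section{Coset Weight Distributions}\label{sec:cwd}
Fix $s$ and $w$, and let $J_a=(-1)^{s_a}$. With the Krawtchouk function
$\mathcal K(f)\defeq\sum_{|x|=w}(-1)^{f\cdot x}$, put
\[
 Z_T(f)\defeq2^{-|T^c|}\sum_{x\in X_T}(-1)^{f\cdot x}
 =2^{-m}\sum_{y\subset T}J^y\,\mathcal K(f+\Ht y).
\]
Thus $A_w(H,s)=Z(\zero)$. The {\em near part} $P_T(f)$ consists of the
terms of the last expression with $|f+\Ht y|\le\delta n/4$. The
{\em far part} $Q_T(f)$ consists of those with
$\delta n/4<|f+\Ht y|<n-\delta n/4$. Since
$\mathcal K(f+\one)=(-1)^w\mathcal K(f)$,
\begin{equation}\label{eq:split}
 Z_T(f)=P_T(f)+(-1)^wP_T(f+\one)+Q_T(f).
\end{equation}

\subsection{Polymer expansion}
Two checks are adjacent if they share a variable. A {\em polymer} is a
connected set of at most $\delta n/L$ checks, and two polymers are
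compatible if they share no variable. Let $\mathcal Y$ be the family of
sets of checks whose components are polymers. By (P1),
$|\Ht y|\ge L|y|$ on $\mathcal Y$. For general $J$ with
$|J_a|\le K^{20}$, put
\[
 \Xi_J(z;f)\defeq\sum_{y\in\mathcal Y}J^y(\tanh z)^{|f+\Ht y|},\qquad
 \Psi_J(z)\defeq F_0(z)+\ln\Xi_J(z;\zero).
\]
We write $\Xi_T,\Psi_T$ with the same convention as for $F_T$.

At most $(eK^2)^t$ polymers of size $t$ contain a given check, and each
has weight at most $(K^{20}\rho^L)^t$ in modulus. Hence Lemma \ref{lem:kp}
applies with $p(y)=|y|$ and $q(y)=3|y|\ln K$. It follows that $\Psi_J$ is
analytic and that (\ref{eq:lip}) also holds for $\Psi_J$.

On the rectangle $|\Re z|\le\lambda_0$, $|\Im z|\le\pi/8$, Cauchy's
estimate shows that the first three derivatives of $\Psi_J$ and $F_J$
differ from those of $F_0$ by $O(nK^{-3})$. Here $|\arg\cosh z|\le\pi/8$,
so $\Re\Psi_J''\ge cn$ and $\Re F_J''\ge cn$. Consequently,
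\begin{equation}\label{eq:gauss}
 \Re\Psi_T(\lambda+i\tau)\le\Psi_T(\lambda)-cn\tau^2
 \qquad(|\lambda|\le\lambda_0,\ |\tau|\le\pi/8).
\end{equation}

\begin{lemma}[Polymers and cycles]\label{lem:cmp}
For $z\in\mathcal D$ and $J\in[-1,1]^m$,
\[
 \Bigl|\Psi_J(z)-F_J(z)-\sum_\gamma\ln(1+r_\gamma(z))\Bigr|\le1/n .
\]
\pf
The difference $G(J)$ is analytic on $|J_a|\le K^{20}$. It is bounded
there by $n$, by (\ref{eq:lip}) and (\ref{eq:cycles}). If $J$ is supported
on at most $t_n$ checks, then $e^{\Psi_J}$ is the full partition function,
so $G(J)=0$ by (P4) and Lemma \ref{lem:loop}. Thus the Taylor series of
$G$ has no monomial of degree at most $t_n$. The Schwarz lemma for
$\tau\mapsto G(\tau J)$ gives $|G(J)|\le nK^{-20(t_n+1)}\le1/n$. \qed
\end{lemma}

\subsection{The near part}
Let $d_T(f)\defeq\min_{y\subset T}|f+\Ht y|$.

\begin{lemma}[Evaluation of the near part]\label{lem:near}
Uniformly in $s,w,T,f$:
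\begin{description}
\item[(a)] $|P_T(f)|\le\exp(S_T-c\,d_T(f)+o(n))$.
\item[(b)] If $(s,w)$ is feasible and $S\ge0$, then
$P(\zero)+(-1)^wP(\one)$ equals the right side of (\ref{eq:main}).
\end{description}
\pf
Call two indices $y,y'$ of the sum $P_T(f)$ close if
$|y+y'|\le\delta n/L$. Since $|\Ht(y+y')|\le\delta n/2$, (P1) puts close
indices within distance $\delta n/(2L)$. Closeness is therefore an
equivalence relation, and by (P2) it has at most $|N|$ classes.

In one class, choose $y_0$ to minimize the weight of $f_0=f+\Ht y_0$. The
class consists of the vectors $y_0+y$ with $y\in\mathcal Y$, $y\subset T$
and $|f_0+\Ht y|\le\delta n/4$. Every $y\in\mathcal Y$ with $y\subset T$
satisfies
\begin{equation}\label{eq:defect}
 |f_0+\Ht y|\ge\max\{|f_0|,\,L|y|-|f_0|\}\ge|f_0|/2+L|y|/4 .
\end{equation}
For any $|\lambda|\le\lambda_0$ and $z=\lambda+i\tau$,
\begin{equation}\label{eq:kraw}
 \mathcal K(f)=\frac1\pi\int_{-\pi/2}^{\pi/2}
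 e^{-zM}(2\cosh z)^{n-|f|}(2\sinh z)^{|f|}\,d\tau .
\end{equation}
For $|\tau|\ge\pi/8$ we have $|\cosh z|\le e^{-c}\cosh\lambda$ and
$|\sinh z|\le\cosh\lambda$. The class has at most $e^{nh(\delta/L)}$
members, so we may discard this range of $\tau$. We may then drop the
restriction $|f_0+\Ht y|\le\delta n/4$, because by (\ref{eq:defect}) the
added terms of $\Xi_T$ total at most
$\rho^{\delta n/8}(1+\rho^{L/8})^m\le e^{-cn}$. Using (\ref{eq:lip}), the
class contributes
\begin{equation}\label{eq:class}
 \frac{J^{y_0}}\pi\int_{-\pi/8}^{\pi/8}e^{F_0(z)-zM}\,\Xi_T(z;f_0)\,d\tau
 +O\bigl(e^{F_T(\lambda)-\lambda M-cn}\bigr).
\end{equation}

(a) In $\Xi_T(z;f_0)$, let $y_1$ be the union of the components of $y$
adjacent to the support of $f_0$. Given $y_1$, the sum over the other
components is $\Xi_{T'}(z;\zero)$, where $T'$ omits at most
$K|f_0|+K^2|y_1|$ checks of $T$. By (\ref{eq:defect}) and (\ref{eq:lip})
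for $\Psi$,
\[
 \left|\frac{\Xi_T(z;f_0)}{\Xi_T(z;\zero)}\right|
 \le\sum_{y_1}\rho^{|f_0|/2+L|y_1|/4}e^{(|f_0|+|y_1|)/K}
 \le\rho^{|f_0|/2}e^{2|f_0|/K}\le e^{-c|f_0|}.
\]
Here we used that $(e\rho^{L/4})^{|y|}$ sums to at most $1/K$ over the
polymers adjacent to one variable. Take $\lambda$ to be the minimizer of
$S_T$. Now (\ref{eq:gauss}), Lemma \ref{lem:cmp} and (\ref{eq:cycles})
give (a), since $d_T(f)\le|f_0|\le n$.

(b) By (P2), the classes of $P(\zero)$ and $P(\one)$ correspond to the
members $y_0$ of $N$, and each has $f_0=\zero$. If $x$ witnesses
feasibility, then $J^{y_0}=(-1)^{x\cdot\Ht y_0}$. This is $1$ in
$P(\zero)$ and $(-1)^w$ in $P(\one)$, so all $|N|$ classes enter with a
positive sign.

By (\ref{eq:window}), the equations $F'(\lambda)=M$ and
$\Psi'(\tilde\lambda)=M$ have solutions in $(-\lambda_0,\lambda_0)$. Use
$\tilde\lambda$ in (\ref{eq:class}). By (\ref{eq:gauss}) and
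$\Psi'''=O(n)$, Laplace's method evaluates each class as
\[
 (1+o(1))\sqrt{2/(\pi\Psi''(\tilde\lambda))}\;
 e^{\Psi(\tilde\lambda)-\tilde\lambda M}.
\]
The function $\Psi-F$ and its first two derivatives are $O(n^{1/3})$, so
$\tilde\lambda-\lambda=O(n^{-2/3})$. Hence
$\Psi''(\tilde\lambda)\sim F''(\lambda)$ and
$\Psi(\tilde\lambda)-\tilde\lambda M=\Psi(\lambda)-\lambda M+o(1)$.
Lemma \ref{lem:cmp} completes the proof. \qed
\end{lemma}

\subsection{The far part}
Fix $\epsilon\in(0,1)$. In this subsection, we consider only pairs $(s,w)$
with $S\ge\epsilon n$. Put $\Lambda_T\defeq\epsilon n+|T^c|\le2n$ and
$\kappa\defeq K^{-1/4}$. By (\ref{eq:lip}),
\begin{equation}\label{eq:slack}
 2^{-|T^c|/2}\le e^{S_T-\Lambda_T/4}.
\end{equation}
The next lemma says that the span of a new block of rows meets few large
values of $Q_T$. Its essential feature is the small coefficient of $g$.

\begin{lemma}[Number of large values]\label{lem:spec}
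There is $c_1=c_1(\sigma)\in(0,1)$ such that whp the following holds. For
all $s,w,f$, all disjoint $T,W\subset[m]$ with $|W|\le c_1\Lambda_T$, and
all integers $0\le g\le c_1\Lambda_T$,
\[
 \#\{y\subset W:|Q_T(f+\Ht y)|\ge e^{S_T-g}\}
 \le e^{\kappa(g+|W|)+o(n)}.
\]
\pf
For each $y$ counted, one of the other three terms in (\ref{eq:split}) has
modulus at least $e^{S_T-g}/3$ at $f+\Ht y$. We count these cases
separately.

{\em The near terms.}
If $|P_T(f+\Ht y)|\ge e^{S_T-g}/3$, then Lemma \ref{lem:near}(a) gives
$d_T(f+\Ht y)\le Cg+o(n)$. This is at most $\delta n/2$ for small $c_1$.
Fix one such index $y_*$. For any other, there is $y'\subset T$ with
$|\Ht(y+y_*+y')|\le2Cg+o(n)$. By (P2), $y+y_*$ is within distance
$d=2Cg/L+o(n)$ of the restriction to $W$ of a member of $N$. There are at
most $|N|K^d(1+1/K)^{|W|}$ such $y$, which is within the claimed bound.
The same argument applies to $f+\one$.

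{\em The term $Z_T$.}
Let $Y=\{y\subset W:|Z_T(f+\Ht y)|\ge e^{S_T-g}/3\}$. We may assume that
$Y\ne\emptyset$. We may also assume $|W|\ge\epsilon'n$, where $\epsilon'n$
is the permitted error.

In the unconditioned uniform matching, reveal all edges of the checks
outside $W$. The sockets of $W$ are then matched uniformly to the
remaining variable sockets. For a binary vector $\xi'$ on those variable
sockets, let $\bar\xi'\in F_2^n$ list its sums at the variables. The set
\[
 \mathcal B=\{\xi':|Z_T(f+\bar\xi')|\ge e^{S_T-g}/3\}
\]
is determined by the revealed edges and by $(T,s,w,f,g)$.

Let $\mathcal P$ contain two kinds of laws, with parameters from a net.
The first draws an independent bit for each $a\in W$ and repeats it on the
sockets of $a$. The second draws an independent bit for each remaining
variable socket and conditions on a nonempty set $\mathcal B$. This family
has size $e^{O(n)}$. By (\ref{eq:cost}) and a union bound over $W$, the
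conclusion of Lemma \ref{lem:ent} holds whp in our ensemble for all these
families.

View the uniform law on $Y$ as a law on the sockets of $W$, and apply
Lemma \ref{lem:pin}. The resulting law $\mu$ has
$\Ent(\mu)=\ln|Y|-O(1)$. Let $\beta_a$ be a net approximation to
$\mu(y_a=1)$. Let $q$ be the product law which uses the parameter
$\beta_a$ on every variable socket matched to $a$. Apply Lemma
\ref{lem:ent} to $\mu$, the repetition law with parameters $\beta_a$, and
$q(\,\cdot\mid\mathcal B)$. The socket entropies cancel, leaving
\begin{equation}\label{eq:dual}
 0\le\ln|Y|\le\sum_{a\in W}h(\beta_a)+\ln q(\mathcal B)+o(n).
\end{equation}

Put $\hat\beta_a=\min\{\beta_a,1-\beta_a\}$ and
$\beta_+=\sum_{a\in W}\hat\beta_a$. Draw a random subset of $W$ by
including each $a$ independently with probability $\hat\beta_a$. Let
$\omega_v$ be the probability that $v$ is adjacent to this subset. By
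(P1), any $t$ checks have at least $\min\{Lt,\delta n\}-L$ neighbors. The
size of the subset has variance at most $n$, so
\[
 \sum_v\omega_v\ge\min\{L\beta_+,\delta n\}-o(n).
\]
The product of $|1-2\beta_a|$ over the edges between $v$ and $W$ is at most
$1-\omega_v$. Expanding the square, and using Lemma \ref{lem:up} for both
sums together with (\ref{eq:slack}), we get
\begin{align*}
 \Ex_qZ_T(f+\bar\xi')^2
 &\le4^{-|T^c|}\sum_{x,x'\in X_T}
   \exp\Bigl(-\sum_{v:x_v\ne x'_v}\omega_v\Bigr)\\
 &\le\exp\bigl(2S_T-c_2\min\{L\beta_+,\Lambda_T\}+o(n)\bigr),
\end{align*}
where $c_2=c_2(\sigma)>0$. Markov's inequality and (\ref{eq:dual}) now give
\[
 c_2\min\{L\beta_+,\Lambda_T\}\le2g+|W|+o(n).
\]
Choose $c_1\le c_2/4$. Since $\Lambda_T\ge\epsilon n$, the right side is
less than $c_2\Lambda_T$. Hence $\beta_+\le C(g+|W|)/L+o(n)$. Finally,
$h(\beta)\le\beta\ln K+1/K$, so (\ref{eq:dual}) yields
\[
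 \ln|Y|\le\beta_+\ln K+|W|/K+o(n)\le\kappa(g+|W|)+o(n).
\]
\qed
\end{lemma}

\begin{lemma}[Cancellation of the far part]\label{lem:far}
Whp, $|Q(f)|\le e^{S-c\epsilon n}$ for all $f$ and all $(s,w)$ with
$S\ge\epsilon n$.
\pf
Put $c_3=c_1/2$. Starting from $T=\emptyset$, repeatedly add a block $W$ of
$\min\{|T^c|,\lfloor c_3\Lambda_T\rfloor\}$ checks. The number of steps is
bounded in terms of $\sigma$ and $\epsilon$. We show that before each step
\begin{equation}\label{eq:ind}
 \max_f|Q_T(f)|\le\exp(S_T-c_4\Lambda_T+o(n)).
\end{equation}
For $T=\emptyset$, we may assume $\delta n/4<|f|\le n/2$. Then
(\ref{eq:kraw}) gives
$|Q_\emptyset(f)|\le e^{S_\emptyset}(\rho^{\delta n/4}+e^{-cn})$. This
proves (\ref{eq:ind}) with some $c_4=c_4(\sigma)\le c_3$.

For the inductive step, we use the identity
\[
 Q_{T\cup W}(f)=\sum_{y\subset W}J^yQ_T(f+\Ht y).
\]
Group its nonzero terms by the integer $g$ for which their modulus lies in
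$[e^{S_T-g},e^{S_T-g+1})$. By (\ref{eq:ind}), only
$g\ge c_4\Lambda_T-o(n)$ occurs. By Lemma \ref{lem:spec}, the groups with
$g\le c_1\Lambda_T$ contribute at most
$\exp(S_T-(c_4-2\kappa)\Lambda_T+o(n))$. The others contribute at most
$2^{|W|}e^{S_T+1-c_1\Lambda_T}\le e^{S_T+1-c_4\Lambda_T}$.

By (\ref{eq:lip}), $S_T\le S_{T\cup W}+\kappa\Lambda_T$. Take $K$ so large
that $3\kappa\le c_3c_4$; this does not involve $\epsilon$. Then
\[
 |Q_{T\cup W}(f)|\le\exp\bigl(S_{T\cup W}-c_4(1-c_3)\Lambda_T+o(n)\bigr).
\]
Except at the last step, $(1-c_3)\Lambda_T=\Lambda_{T\cup W}+O(1)$, which
restores (\ref{eq:ind}). At the last step,
$(1-c_3)\Lambda_T\ge\epsilon n/2$, which proves the lemma. \qed
\end{lemma}

\subsection{The formula for every coset}
\begin{theorem}[Coset weight distributions of a combined ensemble]
\label{th:main}
For every $\sigma>0$ there is $K_0$ with the following property. Let $H$
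be drawn from a $(\sigma,K)$-ensemble with $K\ge K_0$, and fix
$\epsilon>0$. Whp, simultaneously for all $s\in F_2^m$ and $0\le w\le n$:
\begin{description}
\item[(a)] $A_w(H,s)\le\exp(\max\{S,0\}+o(n))$.
\item[(b)] If $(s,w)$ is feasible and $S\ge\epsilon n$, then
(\ref{eq:main}) holds, with $o(1)$ uniform in $s$ and $w$.
\end{description}
\pf
Part (a) is Lemma \ref{lem:up} with $T=[m]$ and $\omega=0$. For (b), use
(\ref{eq:split}) at $f=\zero$. By Lemma \ref{lem:near}(b), the near terms
give the right side of (\ref{eq:main}), which is $e^{S+o(n)}$ by
(\ref{eq:cycles}). By Lemma \ref{lem:far}, the far term is exponentially
smaller. \qed
\end{theorem}

\begin{remark}
The right side of (\ref{eq:main}) can be evaluated within a factor
$1+o(1)$ in polynomial time. The iteration (\ref{eq:bp}) converges
geometrically, $F$ is convex, and $N$ is found by Gaussian elimination.
By (\ref{eq:cycles}), only cycles with at most $t_n$ checks are needed.
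\qed
\end{remark}

\section{Typical Coset Weight}\label{sec:leader}
Let $D(H,s)$ be the least weight of a solution of $Hx=s$, and $\infty$ if
there is none. As a function of real $w$, the exponent $S$ is concave and
$2\lambda_0$-Lipschitz. It is negative at $w=0$ and equals $(n-m)\ln2$ at
$w=n/2$. Thus it has a unique zero $w_*=w_*(H,s)$ in $(0,n/2)$, and
$w_*\le(1/2-c)n$. By concavity,
\begin{equation}\label{eq:slope}
 S(w)/(w-w_*)\ge\sigma\qquad(0\le w\le n/2,\ w\ne w_*).
\end{equation}

\subsection{Combined ensembles}
\begin{theorem}[Weight of coset leaders]\label{th:leader}
Under the assumptions of Theorem \ref{th:main}, whp every nonempty coset
satisfies $D(H,s)\le w_*+o(n)$. Conversely, fix the shuffles and a
sequence of syndromes $s$ with $\Omega(n)$ zeros and $\Omega(n)$ ones in
some row class. Then whp $D(H,s)\ge w_*-o(n)$.
\pf
In a nonempty coset, one of any two consecutive weights is feasible. The
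first claim therefore follows from (\ref{eq:slope}) and Theorem
\ref{th:main}(b).

For the converse, choose in that class a set $W$ of
$2\lfloor\epsilon'n\rfloor$ rows on which $s$ is balanced. Put $T=W^c$.
Let $X$ be the union of the sets $X_T$ over all weights with $S_T\le-|W|$.
By Lemma \ref{lem:up}, whp $|X|\le2^{|W|/2}e^{o(n)}$.

A uniform permutation of the rows in $W$ preserves the law of $H$ and does
not change $X$. After this permutation, a given $x\in X$ satisfies the
checks in $W$ with probability at most
$\binom{|W|}{|W|/2}^{-1}=2^{-|W|+o(n)}$. Hence whp no $x\in X$ solves
$Hx=s$. By (\ref{eq:lip}) and (\ref{eq:slope}), this excludes all weights
$w\le w_*-2|W|/\sigma$. Since $\epsilon'$ is arbitrarily small, the claim
follows. \qed
\end{theorem}

\subsection{Regular bipartite ensembles}
For a $(j,k)$-regular ensemble, the limit of $w_*/n$ is given by density
evolution. Let $J=-1$ with probability $\eta$ and $J=1$ otherwise.
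Starting from $u=0$, iterate
\[
 u\ \leftarrow\ \artanh\Bigl(J\prod_{i=1}^{k-1}t_i\Bigr),\qquad
 t\stackrel{d}{=}\tanh(\lambda+u_1+\dots+u_{j-1}),
\]
where subscripts denote independent copies. The iteration converges by
the contraction in (\ref{eq:bp}). With the limiting laws, put
\begin{align*}
 \Phi_\eta(\lambda)\defeq{}&
 (1-j)\,\Ex\ln2\cosh\Bigl(\lambda+\sum_{i=1}^{j}u_i\Bigr)
 +j\,\Ex\ln2\cosh\Bigl(\lambda+\sum_{i=1}^{j-1}u_i\Bigr)\\
 &+\frac jk\,\Ex\ln\frac{1+Jt_1\cdots t_k}2 .
\end{align*}
Let $\theta^*_\eta$ be the zero in $(0,1/2)$ of
$\ell\mapsto\min_{|\lambda|\le\lambda_0}(\Phi_\eta(\lambda)-\lambda(1-2\ell))$.
For comparison, the typical coset weight $\theta_\eta$ of \cite{Wad} is
the least $\ell$ at which the growth rate $\tilde b_\ell(\eta)$ of
$\Ex A_{\ell n}(H,s)$ is nonnegative, where $|s|\sim\eta m$.

\begin{theorem}[Exact typical coset weight]\label{th:regular}
Let $\sigma\le j/k\le1-\sigma$, $k\ge K_0(\sigma)$ and $0<\eta<1$. Let $H$
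be drawn from the $(j,k)$-regular bipartite ensemble. For any fixed
sequence of syndromes of even weight with $|s|/m\to\eta$,
\[
 D(H,s)/n\to\theta^*_\eta\ \text{ in probability},\qquad\text{and}\qquad
 \theta^*_\eta>\theta_\eta .
\]
\pf
This is a $(\sigma,k)$-ensemble. By (P2), whp $N\subset\{\zero,\one\}$, so
$(s,w)$ is feasible for every even $w$. By the contraction, each term of
$F$ is uniformly approximated by a function of a bounded neighborhood.
The empirical law of these neighborhoods converges to that of the regular
tree with independent signs. Also,
\[
 \phi_a(b^*)=\frac{1+J_a\Pi_a}2
 \prod_{e\in a}\frac{\cosh(z_{v(e)}-u_e)}{\cosh z_{v(e)}}.
\]
Hence $F/n\to\Phi_\eta$ in probability, uniformly on
$[-\lambda_0,\lambda_0]$ because $F'=O(n)$. By (\ref{eq:slope}), the zero
$\theta^*_\eta$ is unique and $w_*/n\to\theta^*_\eta$. Theorem
\ref{th:leader} gives the first claim.

For the strict inequality, we use the standard comparison with a planted
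ensemble. Let $G$ count the pairs of edges which share a variable and
both end at checks with $s_a=1$. Then $G/n\to\binom j2\eta^2$ in
probability.

Now fix $x$ of even weight $w\sim\ell n$, with $\ell$ near
$\theta^*_\eta$, and condition on $Hx=s$. By (\ref{eq:window}), we have
$1/k<\ell<1/2$. The patterns on the checks are distributed as independent
patterns of the prescribed parities, with probabilities proportional to
$r^{\rm weight}$, conditioned on total weight $jw$. Choose $r<1$ to make
$jw$ the mean. By the local limit theorem, the conditioning event has
probability $e^{-o(n)}$.

The ratio of the odd and even weight enumerators of length $k$ is
\[
 \frac{1-\varrho^k}{1+\varrho^k},\qquad\varrho=\frac{1-r}{1+r}.
\]
Its derivative in $r$ is nonzero, so odd and even checks have different
mean weights. Let $\eta_i$ be the limiting fraction of the sockets of
value $i$ which belong to odd checks. It follows that $\eta_0\ne\eta_1$,
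while $\ell\eta_1+(1-\ell)\eta_0=\eta$. Given the patterns, the matching
is uniform within each bit value. By the inequalities of Hoeffding and
Azuma, $G/n$ concentrates with exponential tails at
\[
 \binom j2\bigl(\ell\eta_1^2+(1-\ell)\eta_0^2\bigr)>\binom j2\eta^2 .
\]
Let $\mathcal E$ be the event that $G/n$ lies in a sufficiently small fixed
neighborhood of $\binom j2\eta^2$. We have shown that
\[
 \Ex[A_w(H,s)1_{\mathcal E}]\le e^{-c'n}\,\Ex A_w(H,s),
\]
where $c'=c'(j,k,\eta)>0$ is uniform for $\ell$ near $\theta^*_\eta$.

For $\ell$ slightly above $\theta^*_\eta$, Theorem \ref{th:main}(b) makes
the left side at least $1/2$. Thus $\tilde b_\ell(\eta)\ge c'$ for these
$\ell$. The saddle point formula for $\tilde b_\ell(\eta)$ in \cite{Wad}
is continuous on $(1/k,1/2)$. Hence $\tilde b_\ell(\eta)>0$ for some
$\ell<\theta^*_\eta$, and $\theta_\eta<\theta^*_\eta$. \qed
\end{theorem}

\section*{Appendix}
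(Proof of Lemma \ref{lem:graph})
Every component has at least $\sigma^2Kn$ edges.

{\em Small sets.}
Expose one by one the edges of a set of $t\le n/K^2$ nodes on one side.
Each edge reaches an already reached node with conditional probability at
most $CKt/n\le C\sqrt{t/n}$. The probability that some such set has
$\sigma Kt/4$ repetitions is at most
\[
 2\sum_{1\le t\le n/K^2}\binom nt2^{Kt}
 \bigl(C\sqrt{t/n}\bigr)^{\sigma Kt/4}=o(1).
\]
So whp each such set has at least $\sigma Kt/2$ neighbors joined to it by
exactly one edge.

{\em Large vectors.}
Let $\mathcal C$ be the set of $y\in F_2^m$ which are constant on each
$R_i$. Let $t=t(y)$ be the distance from $y$ to $\mathcal C$. Some $R_i$
contains at least $\sigma t/2$ entries of each value. Otherwise the
majority values would agree on intersecting sets $R_i$, since these share
a class, and would define a member of $\mathcal C$ at distance less than
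$t$.

Let $p_i$ be the density of $y$ on $R_i$, and $j_i$ the variable degree of
component $i$. The bits that $y$ induces on the variable sockets of this
component are independent Bernoulli$(p_i)$ bits, conditioned on their most
likely sum. Thus the law of $\Ht y$ is at most $n^{O(1)}$ times a product
law with parameters $q_v$, where
\[
 1-2q_v=\prod_{i:\,v\in V_i}(1-2p_i)^{j_i}.
\]
At least $\sigma n$ variables have
$\min\{q_v,1-q_v\}\ge c\min\{Kt/n,1\}$. By Chernoff's bound, there is
$c_0=c_0(\sigma)\le1$ such that
\begin{equation}\label{eq:large}
 |\Ht y+f|\ge c_0\min\{Kt,n\}\qquad(f\in\{\zero,\one\})
\end{equation}
fails with probability at most $n^{O(1)}e^{-c_0\min\{Kt,n\}}$.

Choose $a_0<1/2$ with $h(a_0)\le c_0/2$. Let $\mathcal A$ be the set of $y$
within distance $a_0n$ of a vector which is constant on each row class.
For $t\ge n/K^2$, the number of $y\in\mathcal A$ with $t(y)=t$ is
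$O(\min\{(eK^2)^t,e^{c_0n/2}\})$. So whp (\ref{eq:large}) holds for all
these $y$. The same conclusion holds with rows and columns exchanged.

Choose $\delta\le\min\{a_0,c_0\sigma/4\}$ with $h(\delta)\le\sigma/2$. If
$y\notin\mathcal A$, some row class has at least $\sigma a_0n$ entries of
each value. The components containing this class cover all columns, so
$|1-2q_v|\le e^{-cK}$ for every $v$. The expected number of pairs
$y\notin\mathcal A$, $f\in\{\zero,\one\}$ with $|\Ht y+f|\le\delta n$ is
therefore at most
\[
 n^{O(1)}\,2^{(1-\sigma)n}\,e^{nh(\delta)}\,(1/2+e^{-cK})^n=o(1).
\]

{\em (P1) and (P2).}
If $|y|\le\delta n$, then $y\in\mathcal A$ and $t(y)=|y|$. The bound for
small sets, (\ref{eq:large}) and their transposed versions give (P1).

Suppose next that $|\Ht y+f|\le\delta n$. Then $y\in\mathcal A$ and
$Kt\le\max\{n/K,\delta n/c_0\}\le\sigma n/4$. Let $y_0\in\mathcal C$ be
nearest to $y$. The vector $\Ht y_0+f$ is constant on each column class
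and has weight at most $\delta n+Kt<\sigma n$, so it vanishes. Applying
(P1) to $y+y_0$ gives $Lt\le|\Ht y+f|$. In particular,
$N\subset\mathcal C$. This proves (P2).

{\em (P3).}
A violation gives $t=\lfloor|B|/\ln K\rfloor+1$ checks with fewer than $Lt$
edges outside $B$. They have at most $(L+\ln K)t$ neighbors, so the bound
for small sets forces $t>n/K^2$. For each such $t$, there are at most
$\exp(Ct\ln^2K)$ choices of $B$ and of the checks.

Some column class has at least $\sigma n/\ln K$ variables outside $B$.
Every check has at least $\sigma K$ sockets in a component containing this
class. The expected number of edges outside $B$ is therefore at least
$\sigma^2Kt/\ln K\ge2Lt$. Chernoff's bound for sampling without
replacement gives failure probability at most
$\exp(-\sigma^2Kt/(8\ln K))$, which suffices for the union bound.

{\em (P4).}
Any $r=O(\ln n)$ prescribed pairs of sockets are matched with probability
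at most $(C/(Kn))^r$. Thus the expected number of cycles with at most
$t_n$ checks is at most $\sum_{t\le t_n}(CK)^{2t}=O(n^{0.3})$, and Markov's
inequality gives the first claim. A connected subgraph with two cycles
and at most $t_n$ checks contains a path on at most $2t_n+1$ nodes with
two additional edges among them. The expected number of these
configurations is $O(n^{-0.7}\ln^5n)=o(1)$. \qed

\end{document}
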